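\documentclass[draftcls, 11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\rk}{\mathrm{rk}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Kr}{K_{\mbox{\tiny{R}}}}

\begin{document}

\title{Asymptotically Perfect Covering Codes with the Rank Metric over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Kr(q^m,n,\rho)$ be the least number of balls with rank radius $\rho$ that cover $\GF(q^m)^n$, where $0<\rho<n\le m$. We prove that, for fixed $m$, $n$, and $\rho$, the sphere covering bound is asymptotically attained as $q\to\infty$ if and only if $m-\rho\ge2$. Thus $\Kr(q^m,n,\rho)=(1+o(1))q^{(m-\rho)(n-\rho)}$ in every case except $m=n=\rho+1$, where at least $4q/3-1$ balls are needed instead of about $q$. For $m-\rho\ge2$ the formula also holds when the parameters grow with $q$, as long as $q\ge n^{100}$, and a polynomial condition of this kind is necessary. Over smaller fields, the same upper bound holds as $qn\to\infty$ provided that $m-\rho\ge2\lceil100\log_qn\rceil^2$. The codes are nonlinear. They are built from a family of about $q$ ratios of linear forms which take every value at every point of a projective space.
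\end{abstract}

\begin{keywords}
Rank metric codes, covering radius, covering density, sphere covering bound, blocking sets.
\end{keywords}

\section{Introduction}

Codes with the rank metric are used in storage, cryptography, and random network coding \cite{silva,bartz}. Their packing problem is solved for all parameters by maximum rank distance (MRD) codes \cite{delsarte,gabidulin}. Their covering problem asks for the minimum cardinality $\Kr(q^m,n,\rho)$ of a code in $\GF(q^m)^n$ with rank covering radius at most $\rho$. The benchmark is the sphere covering bound $q^{mn}/v(\rho)$, where $v(\rho)$ is the volume of a ball. The ratio of $\Kr(q^m,n,\rho)$ to this bound is the \emph{covering density}. Nontrivial perfect codes do not exist, so the question is how close to $1$ the density can be.

Gadouleau and Yan studied this problem in \cite{gy08,gy09}. They showed that the density is at most $1+\ln v(\rho)$, a quantity of order $\rho m\log q$. For tall matrices, $m\ge n+\rho$, they embedded an MRD code over a smaller field, which gives density tending to $1$ as $q\to\infty$. For general parameters, the codes of \cite[Proposition 3]{gy09} have density tending to $\binom n\rho$. The survey \cite{bartz} lists the improvement of the known bounds as an open problem. Later work on the rank covering radius has mainly concerned linear codes \cite{byrne,bonini,marino}. To the best of our knowledge, it was not known for which parameters the density tends to $1$ over large fields.

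In this paper we answer that question. For fixed $0<\rho<n\le m$, the density tends to $1$ as $q\to\infty$ unless $m=n=\rho+1$ (Corollary~\ref{cor:limit}). The upper bound is uniform: whenever $m-\rho\ge2\lceil100\log_qn\rceil^2$, we obtain
\[
\Kr(q^m,n,\rho)\le\Big(1+O\Big(\frac1{\log qn}\Big)\Big)q^{(m-\rho)(n-\rho)}
\]
(Theorem~\ref{th:upper}). For $q\ge n^{100}$ the hypothesis is simply $m-\rho\ge2$. We have not optimized the exponent $100$, but some positive exponent is needed (Proposition~\ref{prop:small}). In the exceptional case we show that the density is at least $4/3-1/q$ (Theorem~\ref{th:exception}). We do not determine its limit in that case.

The main difficulty is that a codeword must agree with the given matrix on a subspace whose position is not known in advance. Providing a separate code for each set of pivot columns costs the factor $\binom n\rho$ above. Instead, we use part of the data that the codeword must carry anyway as an evaluation point, which selects coordinates on the subspace. When this selection fails, a polynomial vanishes at that point. Part of the data can then be recovered linearly from the polynomial and need not be stored, so the failures are covered by a negligible number of additional codewords. Letting the data drive a random choice is in the spirit of bits-back coding \cite{frey}, and evaluating a polynomial together with its low order derivatives is the idea behind multiplicity codes \cite{ksy}.

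\section{Preliminaries}

We write $F=\GF(q)$ and identify $\GF(q^m)^n$ with $F^{m\times n}$. The rank distance between $X$ and $Y$ is $\rk(X-Y)$. By transposition we may assume $0<\rho<n\le m$. Logarithms without a subscript are binary, and the constants implied by $O(\cdot)$ are absolute.

Let $\kappa_q=\prod_{i\ge1}(1-q^{-i})$, so that $\kappa_q\ge1-q^{-1}-q^{-2}$. A uniformly random square matrix over $F$ is invertible with probability at least $\kappa_q$. By \cite[Lemma 5]{gy08},
\[
q^{\rho(m+n-\rho)}\le v(\rho)<\kappa_q^{-1}q^{\rho(m+n-\rho)}.
\]
Hence the covering density $\mu=\Kr(q^m,n,\rho)v(\rho)/q^{mn}\ge1$ satisfies
\begin{equation}\label{eq:sphere}
\kappa_q\,\mu\le\frac{\Kr(q^m,n,\rho)}{q^{(m-\rho)(n-\rho)}}\le\mu .
\end{equation}

We use one property of the MRD codes of \cite{delsarte,gabidulin}. Let $U$ be an $e$-dimensional $F$-subspace of $\GF(q^a)$. The $q^{ae}$ maps
\begin{equation}\label{eq:mrd}
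y\mapsto\sum_{i=0}^{e-1}c_iy^{q^i},\qquad c_i\in\GF(q^a),
\end{equation}
have distinct restrictions to $U$, since a nonzero one has fewer than $q^e$ roots. They therefore restrict to all the $F$-linear maps from $U$ to $\GF(q^a)$.

\section{Interpolation properties of sets of matrices}\label{sec:interp}

We call $\mathcal A\subseteq F^{a\times n}$ \emph{$e$-interpolating} if every linear map from an $e$-dimensional subspace of $F^n$ to $F^a$ is the restriction of a member of $\mathcal A$. Such a set has at least $q^{ae}$ members, and we denote its minimum cardinality by $\lambda_q(n,e,a)\,q^{ae}$. Deleting columns shows that $\lambda_q(n,e,a)$ is nondecreasing in $n$. It equals $1$ if $e=0$ or $a=0$.

We begin with a crude bound. It rests on the standard probabilistic construction of lossless rank dispersers; see \cite{guo}.

\begin{lemma}\label{lemma:crude}
For $1\le e\le n$, there are at most $3en$ matrices $\Phi\in F^{e\times n}$ such that every $e$-dimensional subspace of $F^n$ is mapped bijectively onto $F^e$ by one of them. Consequently $\lambda_q(n,e,a)\le3en$.
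\end{lemma}

\begin{proof}
A random $\Phi$ is singular on a given subspace with probability at most $q^{-1}+q^{-2}\le q^{-1/3}$. There are fewer than $q^{en}$ subspaces, so $3en$ independent choices succeed with positive probability. The matrices $M\Phi$ with $M\in F^{a\times e}$ then form an $e$-interpolating set.
\end{proof}

For a single row, a factor of order $n$ cannot be avoided. Indeed, a $1$-interpolating subset of $F^{1\times n}$ is a set meeting every affine hyperplane, and the smallest such set has $n(q-1)+1$ elements \cite{jamison,brouwer}. We shall see that over large fields this factor disappears as soon as there are two rows.

We say that a pair $(\phi,\psi)$ of linear forms on $F^n$ \emph{realizes $x\in F$ at $u\in F^n$} if
\[
\phi(u)\ne0\quad\text{and}\quad\psi(u)=x\,\phi(u).
\]
Let $P(n,N)$ be the least integer with the following property: for each nonzero $\omega\in F$, there is a set of at most $P(n,N)$ pairs which realizes each of $\omega^0,\dots,\omega^{N-1}$ at each nonzero $u\in F^n$. This function is nondecreasing in $n$, and $P(1,N)\le N$. The next lemma is the key step.

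\begin{lemma}\label{lemma:step}
Let $\nu$, $w$, $N$, and $s\le\nu$ be positive integers, and let $n'=\sum_{i<s}\binom\nu i$. Then
\begin{equation}\label{eq:step}
\frac{P(2^\nu,w^\nu N)}{w^\nu N}\le\frac{P(n',N)}{N}+\sum_{i=s}^\nu\binom\nu iw^{-i}.
\end{equation}
\end{lemma}

\begin{proof}
Identify $F^{2^\nu}$ with the space of polynomials in $T_1,\dots,T_\nu$ of degree at most one in each variable. Fix $\omega$. Let $u\ne0$ and $0\le k<w^\nu N$, and write
\[
k=\sum_{j=1}^\nu k_jw^{j-1}+k_0w^\nu,\qquad 0\le k_1,\dots,k_\nu<w,\quad 0\le k_0<N.
\]
Then $\omega^k=x_0x_1\cdots x_\nu$, where $x_0=(\omega^{w^\nu})^{k_0}$ and $x_j=\omega^{k_jw^{j-1}}$ for $j\ge1$. Each polynomial $z$ has a unique expansion
\[
z=\sum_{S\subseteq\{1,\dots,\nu\}}c_S(z)\prod_{j\in S}(T_j-x_j).
\]
The linear map $J(z)=(c_S(z))_{|S|<s}\in F^{n'}$ depends only on $k_1,\dots,k_\nu$.

Suppose first that $J(u)\ne0$. From a fixed set of at most $P(n',N)$ pairs for the element $\omega^{w^\nu}$, take a pair $(\phi',\psi')$ which realizes $x_0$ at $J(u)$. Then $(\phi'J,\,x_1\cdots x_\nu\,\psi'J)$ realizes $\omega^k$ at $u$. At most $w^\nu P(n',N)$ pairs arise in this way.

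Suppose now that $J(u)=0$. Let $S$ be minimal under inclusion with $c_S(u)\ne0$, so that $|S|\ge s$. Let $\bar z$ be obtained from $z$ by substituting $T_j=x_j$ for all $j\in\{1,\dots,\nu\}\setminus S$. By minimality,
\[
\bar u=c_S(u)\prod_{j\in S}(T_j-x_j).
\]
Let $\phi(z)$ be the coefficient of $\prod_{j\in S}T_j$ in $\bar z$, and let
\[
\psi(z)=(-1)^{|S|}\,\bar z(0)\,x_0\prod_{j\in\{1,\dots,\nu\}\setminus S}x_j .
\]
Then $\phi(u)=c_S(u)\ne0$ and $\psi(u)=\omega^k\phi(u)$. The pair $(\phi,\psi)$ is determined by $S$, $k_0$, and the digits $k_j$ with $j\notin S$. Hence at most $N\sum_{i\ge s}\binom\nu iw^{\nu-i}$ pairs arise in this case.
\end{proof}

Taking $s=N=1$ gives $P(2^\nu,w^\nu)\le(w+1)^\nu$, which with $w=\lceil q^{1/\nu}\rceil$ is already enough for fixed $n$. To reach fields of polynomial size, we iterate the lemma.

\begin{lemma}\label{lemma:ratios}
If $n\ge2$ and $q\ge n^{100}$, there is a set $\mathcal P$ of at most $(1+O(\log^{-2}q))\,q$ pairs which realizes every $x\in F$ at every nonzero $u\in F^n$.
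\end{lemma}

\begin{proof}
Let $\nu_l=2^l$, and let $h\ge0$ be least with $2^{\nu_h}\ge n$. Then $\nu_h<2\log n$, and so $h+1\le\log\log q$. Put $\delta=\log^{-2}q$. For $l=0,\dots,h$ in turn, apply Lemma~\ref{lemma:step} with
\[
\nu=\nu_l,\qquad s=\lceil\nu_l/10\rceil,\qquad w=w_l=\lceil2^{20}\delta^{-10/\nu_l}\rceil .
\]
For $l=0$ we have $n'=1$. For $l\ge1$ we have $n'\le2^{H(1/10)\nu_l}\le2^{\nu_{l-1}}$, where $H$ is the binary entropy function. The sum in (\ref{eq:step}) is at most $2^{\nu_l}w_l^{-\nu_l/10}\le2^{-\nu_l}\delta$, and these terms add up to less than $\delta$. Hence $P(n,WN)\le(1+\delta)WN$ for every $N$, where
\[
W=\prod_{l=0}^hw_l^{\nu_l}\le\prod_{l=0}^h2^{21\nu_l}\delta^{-10}\le n^{84}\,2^{20(\log\log q)^2}=O(q^{0.9}).
\]
Take $N=\lceil q/W\rceil$ and let $\omega$ be a primitive element. This realizes all nonzero $x$ with at most $(1+\delta)(q+W)$ pairs. The $n$ pairs $(\phi,0)$, where $\phi$ is a coordinate form, realize $x=0$.
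\end{proof}

We now pass from vectors to subspaces.

\begin{lemma}\label{lemma:subspace}
Let $\mathcal P$ realize every $x\in F$ at every nonzero $u\in F^n$, and let $1\le e\le n$. There is a set of at most
\[
\big((|\mathcal P|/q)^e+6en/q\big)\,q^{2e^2}
\]
pairs $(A,\Phi)\in F^{2e\times n}\times F^{e\times n}$ with the following property. For every $e$-dimensional $U\subseteq F^n$ and every linear $t:U\to F^{2e}$, some pair has $A|_U=t$ and $\Phi|_U$ bijective.
\end{lemma}

\begin{proof}
Write $t=(\ell_1,\dots,\ell_e,t_1,\dots,t_e)$ and $\ell=(\ell_1,\dots,\ell_e)$. If $\ell$ is singular, take $\Phi$ from Lemma~\ref{lemma:crude} and $A=M\Phi$ with $A|_U=t$. The upper half of $M\in F^{2e\times e}$ is then singular, so this case needs at most $3en(2/q)q^{2e^2}$ pairs.

Assume that $\ell$ is bijective, and let
\[
U_i=\{u\in U:\ell_j(u)=0\text{ for all }j>i\},
\]
which has dimension $i$. We choose pairs $(\phi_i,\psi_i)\in\mathcal P$ successively so that $(\phi_1,\dots,\phi_i)$ is bijective on $U_i$. If this holds for $i-1$, there is a unique $u_i\in U$ with
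\begin{equation}\label{eq:ui}
\phi_j(u_i)=0\ \ (j<i),\qquad\ell_i(u_i)=1,\qquad\ell_j(u_i)=0\ \ (j>i).
\end{equation}
Choose $(\phi_i,\psi_i)$ to realize $t_i(u_i)$ at $u_i$. Since $U_i=U_{i-1}\oplus\langle u_i\rangle$ and $\phi_i(u_i)\ne0$, the property holds for $i$.

Let $\Phi=(\phi_1,\dots,\phi_e)$. Then $\ell=M\Phi$ on $U$ for some $M\in F^{e\times e}$. By (\ref{eq:ui}), $v_i=\Phi(u_i)$ is the unique vector whose first $i-1$ coordinates vanish and for which the last $e-i+1$ coordinates of $Mv_i$ are $1,0,\dots,0$. Thus $M$ determines $v_i$, and with it $\phi_i(u_i)$.

The form $t_i-\psi_i/\phi_i(u_i)$ on $U$ vanishes at $u_i$. It therefore equals $y_i\Phi$ for a row vector $y_i$ with $y_iv_i=0$. Given $M$, there are $q^{e-1}$ such row vectors. Let $A$ consist of $M\Phi$ followed by the rows $\psi_i/\phi_i(u_i)+y_i\Phi$. Then $A|_U=t$, and at most $|\mathcal P|^eq^{e^2}q^{e(e-1)}$ pairs $(A,\Phi)$ arise.
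\end{proof}

\begin{lemma}\label{lemma:lambda}
Let $n\ge2$, $1\le e\le n$, and $Q=q^g\ge n^{100}$ for an integer $g$. Suppose that $a\ge3ge$, or that $g=1$ and $a\ge2e$. Then
\[
\lambda_q(n,e,a)\le\big(1+O(\log^{-2}Q)\big)^e+6en/Q .
\]
\end{lemma}

\begin{proof}
Let $U\subseteq F^n$ have dimension $e$, and let $t:U\to F^a$ be linear. View the first $2ge$ coordinates of $t$ as a map to $\GF(Q)^{2e}$. Extend it $\GF(Q)$-linearly to the span of $U$ in $\GF(Q)^n$, which has dimension $e$. Apply Lemmas~\ref{lemma:ratios} and~\ref{lemma:subspace} over $\GF(Q)$, and restrict the resulting pair $(A,\Phi)$ to $F^n$. Then $A$ gives the first $2ge$ rows of the required matrix, and $\Phi:F^n\to F^{ge}$ is injective on $U$.

There remain $a'=a-2ge$ rows. If $g=1$, each of them can be taken to be a linear combination of the $e$ rows of $\Phi$. Otherwise $a'\ge ge$, so we embed $F^{ge}$ in $\GF(q^{a'})$ and compose $\Phi$ with a map of the form (\ref{eq:mrd}). In both cases $q^{a'e}$ choices suffice for each pair, and $Q^{2e^2}q^{a'e}=q^{ae}$.
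\end{proof}

\section{Bounds on covering codes with the rank metric}

In this section, $a=m-\rho$ and $b=n-\rho$. Interpolating sets give covering codes directly. The first $\rho$ rows of any $X\in F^{m\times n}$ vanish on some $b$-dimensional subspace $U$. A matrix which is zero in these rows and agrees with $X$ on $U$ is at distance at most $\rho$ from $X$. Hence
\begin{equation}\label{eq:direct}
\Kr(q^m,n,\rho)\le\lambda_q(n,b,a)\,q^{ab}.
\end{equation}
This is not enough for nearly square matrices, because Lemma~\ref{lemma:lambda} would require $a\ge2b$. We therefore show that it suffices to interpolate on subspaces of much smaller dimension.

\begin{proposition}\label{prop:reduction}
For $1\le e\le b$,
\[
\Kr(q^m,n,\rho)\le\big(\lambda_q(n,e,a)+108\,en^2q^{-e}\big)\,q^{ab}.
\]
\end{proposition}

\begin{proof}
Fix an interpolating set of minimum cardinality for each choice of parameters. Write $X=(X_1\ X_2)$, where $X_1$ has $\rho+e$ columns and $X_2$ has $b-e$ columns. Let $p$ be least such that the first $p$ rows of $X_1$ have rank $\rho$, and let $p=m$ if $\rk X_1<\rho$. Put $i=p-\rho$, so that $0\le i\le a$. We construct a codeword $(C_1\ C_2)$ which covers $X$.

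The first $p$ rows of $X_1$ vanish on an $e$-dimensional subspace $U\subseteq F^{\rho+e}$. Let $C_1$ be zero in its first $p$ rows. Take its last $a-i$ rows from the $e$-interpolating set so that $X_1-C_1$ vanishes on $U$. The columns of $X_1-C_1$ then lie in some $\rho$-dimensional subspace $V\subseteq F^m$. The projection onto the first $p$ coordinates is injective on $V$. This is trivial if $p=m$, and otherwise it holds because the first $p$ rows of $X_1-C_1$ have rank $\rho$.

Let $V'\subseteq F^p$ be the image of $V$. Its orthogonal complement has dimension $i$. Denote the first $p$ rows of $X_2$ and $C_2$ by $X_2'$ and $C_2'$. Take $(C_2')^T$ from the $i$-interpolating set in $F^{(b-e)\times p}$ so that it agrees with $(X_2')^T$ on $(V')^\perp$. The columns of $X_2'-C_2'$ now lie in $V'$. We can thus choose the last $a-i$ rows of $C_2$ so that the columns of $X_2-C_2$ lie in $V$. Then $\rk(X-(C_1\ C_2))\le\rho$.

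The last choice has at most $q^{(a-i)(b-e)}$ outcomes. Since $e(a-i)+i(b-e)+(a-i)(b-e)=ab-ei$, counting the codewords gives
\[
\Kr(q^m,n,\rho)\le q^{ab}\sum_{i=0}^aq^{-ei}\,\lambda_q(\rho+e,e,a-i)\,\lambda_q(\rho+i,i,b-e).
\]
The term with $i=0$ is at most $\lambda_q(n,e,a)$. For $i\ge1$ we have $\rho+i\le in$. By Lemma~\ref{lemma:crude}, these terms add up to at most
\[
9en^2\sum_{i\ge1}i^2q^{-ei}\le9en^2q^{-e}\sum_{i\ge1}i^22^{1-i}=108\,en^2q^{-e}.
\]
\end{proof}

We can now prove the main bound.

\begin{theorem}\label{th:upper}
Let $0<\rho<n\le m$, and suppose that $m-\rho\ge2\lceil100\log_qn\rceil^2$. Then
\[
\kappa_q\,q^{(m-\rho)(n-\rho)}\le\Kr(q^m,n,\rho)\le\Big(1+O\Big(\frac1{\log qn}\Big)\Big)q^{(m-\rho)(n-\rho)}.
\]
In particular, if $q\ge n^{100}$ and $m-\rho\ge2$, the covering density is $1+O(1/\log q)$.
\end{theorem}

\begin{proof}
The lower bound follows from (\ref{eq:sphere}). Put
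\[
g=\lceil100\log_qn\rceil,\qquad Q=q^g,\qquad e=\min\{b,\lceil g/2\rceil\}.
\]
If $g=1$, then $a\ge2=2e$. If $g\ge2$, then $a\ge2g^2\ge3ge$. Hence Lemma~\ref{lemma:lambda} applies. As $e\le g\le\log Q$ and $e\le n\le Q^{1/100}$, it gives $\lambda_q(n,e,a)\le1+O(1/\log Q)$.

If $e=b$, we use (\ref{eq:direct}). Otherwise $q^e\ge Q^{1/2}$, and we use Proposition~\ref{prop:reduction}, whose error term is at most $108\,Q^{-0.47}$. Finally, $\log Q\ge\frac12\log qn$. The statement on the density follows from (\ref{eq:sphere}).
\end{proof}

For fixed $q$, the two bounds in Theorem~\ref{th:upper} still differ by the factor $\kappa_q$. They meet as $q\to\infty$.

We turn to the case $m-\rho=1$, that is, $m=n=\rho+1$. The sphere covering bound is then about $q$, while \cite[Proposition 3]{gy09} gives $\Kr(q^n,n,n-1)\le n(q-1)+1$. This case also arises in the study of domination in total graphs of matrix rings \cite{dolzan}. Like that paper, and in the tradition of \cite{jamison,brouwer}, we argue with sums of polynomials over $F$. We need the following form of the Chevalley--Warning argument.

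\smallskip
\noindent$(*)$ \emph{A homogeneous polynomial of degree $2(q-1)$ defines a function on projective points, and its values on the points of any projective plane add up to zero.}
\smallskip

\noindent Indeed, a polynomial of degree less than $3(q-1)$ sums to zero over $F^3$, and each point has $q-1$ representatives.

\begin{lemma}\label{lemma:miss}
Let $n\ge2$, and let $C\subseteq F^{n\times n}$ have covering radius at most $n-1$ and $|C|\le2q-2$. Then $\{v^TAu:A\in C\}\ne F$ for all nonzero $u,v\in F^n$.
\end{lemma}

\begin{proof}
Let ${\bf e}_1,\dots,{\bf e}_n$ be the standard basis. After changing bases, we may assume $u=v={\bf e}_1$. List the codewords, with repetitions if necessary, as $A_1,\dots,A_{2q-2}$. Given vectors $c_j=(y_j,z_j)\in F^n\oplus F^n$, let $Y$ and $Z$ have columns $y_j$ and $z_j$, and define
\[
f(c_1,\dots,c_n)=\prod_{i=1}^{2q-2}\det(Z-A_iY).
\]
This polynomial is homogeneous of degree $2(q-1)$ in each $c_j$. It vanishes whenever $Y$ is invertible, because $C$ covers $ZY^{-1}$. Let
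\[
h(c_2,\dots,c_n)=\sum_df\big((0,d),c_2,\dots,c_n\big),
\]
where $d$ runs over the $q+1$ points of the projective line $\langle{\bf e}_1,{\bf e}_2\rangle$.

We claim that $h$ vanishes everywhere. If $y_2,\dots,y_n$ are independent, complete them to a basis by $y_1$, and let $c_1$ run over the plane spanned by $(y_1,0)$, $(0,{\bf e}_1)$, and $(0,{\bf e}_2)$. There $f$ vanishes outside the line in the definition of $h$, so $h=0$ by $(*)$.

If the claim fails, take a tuple with $h\ne0$ for which $\dim\langle y_2,\dots,y_n\rangle$ is maximal. Some $y_j$ lies in the span $V$ of the others, and $\dim V\le n-2$. Choose $w,w'$ independent modulo $V$, and let the argument $c_j$ vary over the plane spanned by $c_j$, $(w,0)$, and $(w',0)$. Every point of this plane other than $c_j$ has its first component outside $V$, so $h$ vanishes there by maximality. This contradicts $(*)$ and proves the claim.

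Let $\alpha_i\in F^2$ consist of the first two entries of $A_i{\bf e}_1$. For a line $L$ of the projective closure of $F^2$, with coordinates $(\beta_0:\beta_1:\beta_2)$, put
\[
G(L)=\prod_{i=1}^{2q-2}(\beta_0+\beta_1\alpha_{i,1}+\beta_2\alpha_{i,2}).
\]
Then $G=1$ on the line at infinity. By $(*)$ in the dual plane, $G$ sums to zero over all lines.

Take $c_2=({\bf e}_1,z)$ with $z\in\langle{\bf e}_1,{\bf e}_2\rangle=F^2$, and $c_j=(0,{\bf e}_j)$ for $j\ge3$. The $i$-th factor of $f((0,d),c_2,\dots,c_n)$ is then the $2\times2$ determinant $\det(d,z-\alpha_i)$. So the claim says that $G$ sums to zero over the lines through any affine point $z$.

Add these equations for the $q$ points $z=(0,s)$, $s\in F$. Each nonvertical affine line is counted once, and the vertical axis is counted $q$ times. Thus $G$ sums to zero over the nonvertical affine lines, and hence to $-1$ over the vertical ones. Some vertical line therefore contains no $\alpha_i$, which means that some element of $F$ is not the $(1,1)$ entry of any codeword.
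\end{proof}

\begin{theorem}\label{th:exception}
For all $q$ and all $n\ge2$, we have $\Kr(q^n,n,n-1)\ge\frac43q-1$.
\end{theorem}

\begin{proof}
Let $C$ have covering radius at most $n-1$ and cardinality $k$. For independent uniformly random nonzero $u,v$ and any $D\ne0$, the probability that $v^TDu=0$ is at most $2/q$. So for some $u$ and $v$, at most $k+2k^2/q$ ordered pairs of codewords satisfy $v^TAu=v^TA'u$. By the Cauchy--Schwarz inequality, $v^TAu$ takes $N\ge kq/(q+2k)$ values on $C$.

Adding $q-N$ suitable matrices gives a covering code on which every value is taken. By Lemma~\ref{lemma:miss}, $k+q-N\ge2q-1$, that is, $k\ge q-1+N$. In particular $k\ge q$, whence $N\ge q/3$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:exception}, together with (\ref{eq:sphere}), yield the classification.

\begin{corollary}\label{cor:limit}
For fixed $0<\rho<n\le m$, the covering density tends to $1$ as $q\to\infty$ if and only if $m-\rho\ge2$.
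\end{corollary}

Finally, we show that the field must be large in terms of $n$ when $m-\rho$ is bounded.

\begin{proposition}\label{prop:small}
For all $q$ and all $0<\rho<n\le m$, we have $\Kr(q^m,n,\rho)>n^{1/3}-2$.
\end{proposition}

\begin{proof}
For $n$-dimensional subspaces $W,W'$ of a finite vector space over $F$, let $d(W,W')=n-\dim(W\cap W')$. We prove the following statement by induction on $k\ge1$. \emph{Let $r\ge(k+2)^2$. If $W_1,\dots,W_k$ have a common complement, and $d(W_0,W_i)\ge kr$ for $1\le i\le k$, then $W_0,\dots,W_k$ have a common complement.}

Suppose first that two of $W_1,\dots,W_k$ are close, say $d(W_1,W_2)<r$. If $W_1\ne W_2$, write a common complement as $R\oplus\langle p\rangle$ with $0\ne p\in W_1+W_2$. The subspace $W_1\cap\bigcap_{i=2}^k(W_i+R)$ has codimension less than $k$ in $W_1$. Since $d(W_0,W_1)\ge k$, it is not contained in $W_0$, so it contains a vector $w$ with $p+w\notin W_0$. Then $R\oplus\langle p+w\rangle$ is again a common complement of $W_1,\dots,W_k$.

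Pass to the quotient by $p+w$. All the $W_i$ keep their dimension, $d(W_1,W_2)$ drops by one, and no distance drops by more than one. After fewer than $r$ such steps we have $W_1=W_2$, and $d(W_0,W_i)>(k-1)r\ge k$ holds throughout. By induction there is a common complement in the quotient, and its preimage is the required one.

Suppose now that all distances among $W_0,\dots,W_k$ are at least $r$; this includes the case $k=1$. Let the ambient space have dimension $n+c$, so that $c\ge r$, and put $s=k+1$. Choose $c-s$ independent uniformly random vectors. Let $\Lambda_i$ be the space of linear forms vanishing on them and on $W_i$. With probability at least $1-(k+1)q^{-s}\ge1/2$, the vectors are linearly independent modulo each $W_i$, and then each $\Lambda_i$ has dimension $s$.

If the sum of the $\Lambda_i$ is not direct, there is a relation $\sum_{i\in S}\lambda_i=0$ with nonzero $\lambda_i\in\Lambda_i$ and $S$ minimal. Its terms span a space of dimension $|S|-1$. For a given $S$, at most $q^{c(|S|-1)-r}$ tuples in $\prod_{i\in S}W_i^\perp$ sum to zero, because $\dim\sum_{i\in S}W_i^\perp\ge c+r$. Each such tuple of rank $|S|-1$ vanishes on the random vectors with probability $q^{-(c-s)(|S|-1)}$. So the sum fails to be direct with probability at most $2^{k+1}q^{sk-r}<1/2$.

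Fix a choice for which both properties hold. As the sum is direct, there are $s$ further vectors which are dual to a basis of every $\Lambda_i$ simultaneously. The $c$ vectors together span a common complement. This completes the induction.

Now let a code have $k$ codewords, with $k(k+2)^2\le n$, and let $A_1,\dots,A_k$ be their top $n\times n$ blocks. In $F^n\oplus F^n$, let $W_i$ be the graph of $A_i$, and let $W_0=0\oplus F^n$. Then $W_0$ is a common complement of the other $W_i$ and is at distance $n$ from each. A common complement of all $k+1$ subspaces is the graph of a matrix $X$ for which every $X-A_i$ is invertible. No matrix with top block $X$ is covered. Hence a covering code has $(k+2)^3>n$.
\end{proof}

For $m=n=\rho+2$, Proposition~\ref{prop:small} shows that the density tends to infinity if $q=o(n^{1/12})$. Thus the condition $q\ge n^{100}$ in Theorem~\ref{th:upper} is best possible up to the value of the exponent.

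Table~\ref{table:limits} summarizes the resulting bounds on the covering density for fixed parameters and $q\to\infty$. The earlier entries come from the sphere covering bound, the MRD embedding of \cite{gy08}, and \cite[Proposition 3]{gy09}. New entries are in boldface.

\begin{table}[!htp]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Parameters & From \cite{gy08,gy09} & With Theorems~\ref{th:upper} and~\ref{th:exception}\\
\hline
$m\ge n+\rho$ & $1$ & $1$\\
$\rho+2\le m<n+\rho$ & between $1$ and $\binom n\rho$ & ${\bf 1}$\\
$m=n=\rho+1$ & between $1$ and $n$ & between ${\bf 4/3}$ and $n$\\
\hline
\end{tabular}
\caption{Bounds on the covering density as $q\to\infty$, for fixed $0<\rho<n\le m$.}\label{table:limits}
\end{center}
\end{table}

\end{document}
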